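# An Elementary Proof of the Limit Theorem for Noise Standard Deviation Estimation in Presence of Unknown Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $d$-dimensional observations in which signals with unknown distributions occur at random in white Gaussian noise, with probabilities of presence bounded away from one. A theorem of Pastor and Socheleau characterizes the noise standard deviation through the limit of a ratio of censored sample moments, when first the sample size and then the minimum signal to noise ratio tend to infinity. Their proof takes the convergence from an earlier limit theorem. The present paper proves the whole statement from one pointwise inequality and the strong law of large numbers for bounded variables. The moment assumption on the signals and the associated restriction on the moment orders are not needed. As for independence, it suffices that the observations be pairwise independent and that each presence indicator be independent of the corresponding noise vector.

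**Index Terms**

Robust statistics, weak sparsity, scale estimation, censored moments, trimmed estimation, strong law of large numbers.

## I. INTRODUCTION

In radar, sonar and spectrum sensing, the noise level must often be estimated from observations of which an unknown subset also contains signals. If these signals are strong, it is natural to discard the observations with large norms and to apply the method of moments to the others. The difficulty in justifying this procedure is that the distributions and probabilities of presence of the signals are unknown and may change from one observation to the next.

Pastor and Socheleau give such a justification in [1, Theorem 1]. From it they derive the $d$-dimensional amplitude trimmed estimator (DATE), later extended to non-stationary noise in [3]. Their proof [1, Appendix B] starts from a theorem of Pastor [2, Theorem 1], according to which a ratio of censored sample moments approaches a ratio of incomplete Gamma integrals. It then computes the limit of the latter ratio and establishes uniqueness. The probabilistic work is thus contained in [2], and the result carries a moment assumption on the signals. We know of no other proof. The recent bounds of [4] for scale estimation under weak sparsity concern different estimators and grow with the signal norm, so that they do not give this theorem.

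The proof below uses no result of [1] or [2]. It compares each censored term with the term that would be used if the presence of the signal were known. The two terms are equal unless the noise is large, and in that case the noise bounds both of them. Their difference is therefore controlled by the noise alone, so that neither the distribution of a noisy signal nor the incomplete Gamma integrals need be studied. Moreover, censored terms are bounded, so that the law of large numbers applies to them with no moment assumption.

The comparison itself is suggested, as a heuristic, by [1, Eq. (6)]. The uniqueness argument is that of [1, Appendix B], where it is attributed to [2, Appendix A.5]. Our contribution is the inequality of Lemma 1 and the short derivation of the convergence from it. We did not have the full text of [2], and our description of that paper relies on [1].

Section II states the theorem and Section III proves it. Section IV, which the proof does not need, applies the same estimate to data-dependent thresholds. Section V concludes. The two textbook facts that we use are proved in Appendix A.

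## II. THEORETICAL BACKGROUND

### A. Preliminary material

We fix an integer $d\ge1$ and real numbers $\sigma_0>0$, $p\in[0,1)$ and $r>s\ge0$. The Euclidean norm is denoted by $\|\cdot\|$, the essential supremum norm by $\|\cdot\|_\infty$ and the indicator of an event by $I(\cdot)$. We set $0^0=1$.

A *model* is a triple $(\varepsilon,\Lambda,X)$ of random sequences. The presence indicator $\varepsilon_n$ takes values in $\{0,1\}$, the signal $\Lambda_n$ takes values in $\mathbb R^d$, and the noise $X_n$ has distribution $\mathcal N(0,\sigma_0^2I_d)$. The observations are $Y_n=\varepsilon_n\Lambda_n+X_n$. The *minimum signal to noise ratio* (SNR) is

$$
\varrho(\Lambda)=\sup\{\rho\ge0:\ \|\Lambda_n\|\ge\rho\sigma_0\ \text{a.s. for every } n\}.
$$

It is finite, and $\|\Lambda_n\|\ge\sigma_0\varrho(\Lambda)$ almost surely (a.s.) for every $n$.

For $q\ge0$ and $\tau>0$, the censored sums and their ratio are

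$$
S_{q,N}(\tau)=\sum_{n=1}^N\|Y_n\|^q\,I(\|Y_n\|\le\tau),\qquad M_N(\tau)=\frac{S_{r,N}(\tau)}{S_{s,N}(\tau)},
$$

with $M_N(\tau)=0$ if the denominator vanishes. We use the following two facts.

**(F1)** If $Z_1,Z_2,\dots$ are pairwise independent and bounded by a common constant, then $N^{-1}\sum_{n=1}^N(Z_n-\mathbb E[Z_n])\to0$ a.s.

**(F2)** The noise moments $m_q=\mathbb E[\|X_1\|^q]$, $q\ge0$, are positive and finite, and

$$
\kappa:=\frac{m_r}{m_s}=\lambda\sigma_0^{r-s},\qquad\text{where}\quad \lambda=2^{\frac{r-s}{2}}\,\frac{\Gamma\!\left(\frac{d+r}{2}\right)}{\Gamma\!\left(\frac{d+s}{2}\right)}. \tag{1}
$$

### B. The limit theorem

**Theorem 1:** Consider any family of models on which $\varrho(\Lambda)$ is unbounded and such that, in each model,

(H1) the observations $Y_n$ are pairwise independent;

(H2) for every $n$, $\varepsilon_n$ is independent of $X_n$ and $P[\varepsilon_n=1]\le p$.

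Let $\theta:[0,\infty)\to(0,\infty)$ satisfy $\theta(\rho)/\rho\to C\in(0,1)$ as $\rho\to\infty$. For each model, put

$$
\Delta(\sigma,\beta)=\Big\|\limsup_{N\to\infty}\big|M_N\big(\beta\sigma\theta(\varrho(\Lambda))\big)-\lambda\sigma^{r-s}\big|\Big\|_\infty .
$$

Then $\sigma_0$ is the only $\sigma>0$ such that, for every $\beta_0\in(0,1]$,

$$
\lim_{\varrho(\Lambda)\to\infty}\ \sup_{\beta\in[\beta_0,1]}\Delta(\sigma,\beta)=0. \tag{2}
$$

*Proof:* See Section III.

As in [1], the limit (2) is uniform over the family: the supremum over all its models with $\varrho(\Lambda)\ge\rho$ tends to zero as $\rho\to\infty$. The unboundedness of $\varrho(\Lambda)$ only serves to make this limit meaningful.

Theorem 1 contains [1, Theorem 1]. There, the observations are independent, which gives (H1), and assumptions (A1) and (A2) give (H2). The thresholding functions of [1] have the form $C\rho+o(1)$ with $0<C<1$, so that they are admissible here. Assumption (A3) of [1], namely $\sup_n\mathbb E[\|\Lambda_n\|^\nu]<\infty$, is dropped together with the restriction $r\le\nu/2$. Since the family is arbitrary, both convergence and uniqueness hold in particular for the family considered in [1].

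We read two details in our copy of [1] as misprints. First, the range of $\varepsilon_n$ appears as $[0,1]$, whereas $\varepsilon_n$ is used throughout as an indicator of presence. Second, the numerator of $\lambda$ appears as $\Gamma((d+2r)/2)$. The correct constant is (1), which agrees with the values $0.7979$ and $1.2533$ given in [1, Remark 3].

## III. PROOF OF THE LIMIT THEOREM

### A. A pointwise inequality

**Lemma 1:** Let $a>0$, $\delta\in(0,1/2]$, $\tau\in[\delta a,(1-\delta)a]$ and $q\ge0$. If $y=\epsilon v+x$, with $\epsilon\in\{0,1\}$, $x,v\in\mathbb R^d$ and $\|v\|\ge a$, then

$$
\Big|\,\|y\|^q I(\|y\|\le\tau)-(1-\epsilon)\|x\|^q\Big|\le\delta^{-q}\|x\|^q\,I(\|x\|\ge\delta a). \tag{3}
$$

*Proof:* Suppose that $\|x\|<\delta a$. If $\epsilon=0$, then $\|y\|=\|x\|<\tau$. If $\epsilon=1$, then $\|y\|>a-\delta a\ge\tau$. In both cases the left-hand side is zero.

Suppose that $\|x\|\ge\delta a$. Then $\tau\le a\le\|x\|/\delta$, so that both terms on the left-hand side lie in $[0,\delta^{-q}\|x\|^q]$. ∎

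### B. Proof of Theorem 1

*Convergence.* Fix $\beta_0\in(0,1]$ and set

$$
\delta=\tfrac12\min(\beta_0C,\,1-C),\qquad a=\sigma_0\varrho(\Lambda),\qquad \tau=\beta\sigma_0\theta(\varrho(\Lambda)).
$$

Since $\theta(\rho)/\rho\to C$, once $a$ is large enough we have $\tau\in[\delta a,(1-\delta)a]$ for all $\beta\in[\beta_0,1]$. Define

$$
A_N=\sum_{n=1}^NP[\varepsilon_n=0]\ \ge\ (1-p)N,\qquad 
e_q(a)=\frac{\mathbb E\big[\|X_1\|^qI(\|X_1\|\ge\delta a)\big]}{(1-p)\,\delta^{q}} .
$$

By dominated convergence, $e_q(a)\to0$ as $a\to\infty$.

Apply Lemma 1 to $Y_n=\varepsilon_n\Lambda_n+X_n$, take expectations and sum over $n\le N$. By (H2), $\mathbb E[(1-\varepsilon_n)\|X_n\|^q]=P[\varepsilon_n=0]\,m_q$, so that

$$
\big|\mathbb E[S_{q,N}(\tau)]-m_qA_N\big|\le(1-p)N\,e_q(a)\le A_N\,e_q(a).
$$

The terms of $S_{q,N}(\tau)$ lie in $[0,\tau^q]$ and are pairwise independent by (H1). By (F1), $S_{q,N}(\tau)-\mathbb E[S_{q,N}(\tau)]$ is a.s. $o(N)$, hence $o(A_N)$. Therefore

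$$
\limsup_{N\to\infty}\left|\frac{S_{q,N}(\tau)}{A_N}-m_q\right|\le e_q(a)\quad\text{a.s.} \tag{4}
$$

We now use (4) for $q=r$ and $q=s$ in the identity

$$
\frac uw-\kappa=\frac{(u-m_r)-\kappa(w-m_s)}{w}, \tag{5}
$$

with $u=S_{r,N}(\tau)/A_N$ and $w=S_{s,N}(\tau)/A_N$. As soon as $a$ is so large that $e_s(a)<m_s$, this gives

$$
\limsup_{N\to\infty}|M_N(\tau)-\kappa|\le B(a):=\frac{e_r(a)+\kappa\,e_s(a)}{m_s-e_s(a)}\quad\text{a.s.} \tag{6}
$$

By (1), this says that $\Delta(\sigma_0,\beta)\le B(a)$. The function $B$ depends neither on the model nor on $\beta\in[\beta_0,1]$, and it tends to zero at infinity. Thus $\sigma_0$ satisfies (2).

*Uniqueness* (as in [1]). Suppose that $\sigma>0$ also satisfies (2). Choose $\beta,\beta'\in(0,1]$ with $\beta\sigma=\beta'\sigma_0=\min(\sigma,\sigma_0)$. In any model, $\Delta(\sigma,\beta)$ and $\Delta(\sigma_0,\beta')$ then involve the same threshold, and the triangle inequality gives

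$$
\lambda\,|\sigma^{r-s}-\sigma_0^{r-s}|\le\Delta(\sigma,\beta)+\Delta(\sigma_0,\beta').
$$

The right-hand side tends to zero as $\varrho(\Lambda)\to\infty$. Since $r>s$, we obtain $\sigma=\sigma_0$. ∎

### C. Discussion on the proof

**Remark 1:** The Gaussian assumption serves only to evaluate $\kappa$. The bound (6) holds, with $\kappa=m_r/m_s$ and the same proof, for identically distributed noise vectors such that $0<m_r<\infty$.

**Remark 2:** The convergence that [1, Eq. (22)] takes from [2] follows from Theorem 1. In that statement, $\lambda$ is replaced by $\Upsilon_r(x)/\Upsilon_s(x)$, where $\Upsilon_q(x)=\int_0^xt^{q+d-1}e^{-t^2/2}\,dt$ and $x=\beta\theta(\varrho(\Lambda))$. By (8) below, this ratio tends to $\lambda$ as $\varrho(\Lambda)\to\infty$, uniformly in $\beta\in[\beta_0,1]$. The other part of [2, Theorem 1], on signals with small amplitudes, plays no role in [1, Theorem 1] and is not addressed here.

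## IV. APPLICATION TO DATA-DEPENDENT THRESHOLDS

In (2), the threshold is fixed before $N$ tends to infinity, whereas an estimator such as the DATE computes its threshold from the sample. The monotonicity argument familiar from the Glivenko–Cantelli theorem extends (6) to such thresholds.

**Corollary 1:** Consider a model satisfying (H1) and (H2). Let $\delta\in(0,1/2]$ and $0<a\le\sigma_0\varrho(\Lambda)$, and define $e_q$ and $B$ as above with this $\delta$. If $e_s(a)<m_s$, then

$$
\limsup_{N\to\infty}\ \sup_{\tau\in[\delta a,(1-\delta)a]}\big|M_N(\tau)-\lambda\sigma_0^{r-s}\big|\le B(a)\quad\text{a.s.} \tag{7}
$$

*Proof:* Since $\|\Lambda_n\|\ge a$ a.s., the derivation of (4) applies to $\tau=\delta a$ and to $\tau=(1-\delta)a$. As $S_{q,N}$ is non-decreasing, the supremum of $|S_{q,N}(\tau)/A_N-m_q|$ over the interval is attained at one of these two points. Hence (4) holds for this supremum, and (5) yields (7). ∎

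**Remark 3:** For fixed $\delta$ and large $a$, the bound (7) is sharp up to a constant factor. Write $t_q=\mathbb E[\|X_1\|^qI(\|X_1\|\ge\delta a)]$. Since $t_s\le(\delta a)^{s-r}t_r$, we have

$$
B(a)\sim\frac{t_r}{(1-p)\,\delta^{r}\,m_s}\qquad(a\to\infty).
$$

On the other hand, take independent $X_n$ and $\varepsilon_n=0$ for all $n$. By (F1), $M_N(\delta a)$ tends a.s. to $(m_r-t_r)/(m_s-t_s)$. By (5), the distance from this limit to $\kappa$ is asymptotic to $t_r/m_s$. With $a=\sigma_0\rho$, L'Hôpital's rule shows that $t_r$, and hence $B(a)$, is of order $\rho^{d+r-2}e^{-\delta^2\rho^2/2}$.

## V. CONCLUSION AND PERSPECTIVES

The limit theorem behind the DATE follows from inequality (3) and the strong law for bounded variables. Under (H1) and (H2), the signals enter the proof only through the lower bound on their norms.

Corollary 1 may help with the analysis of the DATE called for in [1], since it applies to every data-dependent threshold that eventually lies in $[\delta a,(1-\delta)a]$. We have not shown that the threshold selected by the DATE has this property. Doing so would be the next step toward an error bound for the estimator itself.

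## APPENDIX A
## PROOFS OF THE TWO STANDARD FACTS

### A. The strong law (F1)

The argument is Rajchman's; see [5, Theorem 5.1.2]. Let $|Z_n-\mathbb E[Z_n]|\le K$ and $T_N=\sum_{n=1}^N(Z_n-\mathbb E[Z_n])$. Pairwise independence gives $\mathbb E[T_N^2]\le NK^2$. The series $\sum_k(T_{k^2}/k^2)^2$ thus has finite expectation, so that $T_{k^2}/k^2\to0$ a.s. For $k^2\le N<(k+1)^2$, we have $|T_N|/N\le(|T_{k^2}|+2kK)/k^2$, which tends to zero a.s.

### B. The noise moments (F2)

In polar coordinates, $\|X_1\|/\sigma_0$ has a density proportional to $t^{d-1}e^{-t^2/2}$ on $(0,\infty)$. The substitution $z=t^2/2$ gives

$$
\int_0^\infty t^{q+d-1}e^{-t^2/2}\,dt=2^{\frac{q+d}{2}-1}\,\Gamma\!\left(\frac{q+d}{2}\right). \tag{8}
$$

Hence $m_q=\sigma_0^q\,2^{q/2}\,\Gamma\!\left(\frac{d+q}{2}\right)/\Gamma\!\left(\frac d2\right)$, and (1) follows.
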